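\documentclass[12pt]{article}

\usepackage{amssymb,amsthm,amsmath,fullpage,mathrsfs}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Pee}{\mathcal{P}}
\newcommand{\Dee}{\mathcal{D}}
\newcommand{\Nash}{\mathcal{N}}
\newcommand{\Jay}{\mathscr{J}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Optimal convergence rates for Hynd's flow in Lipschitz monotone games without isolated actions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
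Hynd used a Gaussian measure to define a flow of mixed strategies whose time averages converge to Nash equilibria in monotone games. We determine how fast the flow itself can approach equilibrium. Suppose the actions form a compact metric space without isolated points, and let $\varphi(t)$ increase to infinity as slowly as desired. We construct one Gaussian measure such that, in every monotone $N$-player game with $1$-Lipschitz costs and from every initial condition, the speed of the flow and the largest gain from a unilateral deviation are $O(N^2\varphi(t)/t)$. No Gaussian measure makes this gain $O(1/t)$ uniformly, even over the two-player zero-sum games in this class. The upper bound also holds for the implicit Euler scheme and for monotone static mean field games with Lipschitz costs. In finite two-player zero-sum games, a suitable Gaussian measure gives an exponential rate once each action is replaced by an interval of copies.
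\end{abstract}

\section{Introduction}
Consider a game in which players $j=1,\dots,N$ choose actions from a compact metric space $S$, and player $j$ pays a continuous cost $f_j(s_1,\dots,s_N)$. A mixed strategy is an element of $\Pee(S)$, the set of Borel probability measures on $S$. When the players use $\mu=(\mu_1,\dots,\mu_N)$, their expected costs are
\begin{equation}\label{model}
F_j(\mu)=\int_{S^N}f_j(s)\,d\mu_1(s_1)\cdots d\mu_N(s_N).
\end{equation}
Write $(\nu,\mu_{-j})$ for the profile obtained by replacing $\mu_j$ with $\nu$. The most that any player can save by deviating alone is
\begin{equation}\label{gapdef}
\gap(\mu)=\max_j\max_{\nu}\big\{F_j(\mu)-F_j(\nu,\mu_{-j})\big\},
\end{equation}
and $\mu$ is a {\it Nash equilibrium} when $\gap(\mu)=0$.

We are interested in monotone games, such as those for which
\begin{equation}\label{strongmon}
\sum_{j=1}^N\big(F_j(\mu)+F_j(\nu)\big)\ge\sum_{j=1}^N\big(F_j(\nu_j,\mu_{-j})+F_j(\mu_j,\nu_{-j})\big)
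\end{equation}
for all profiles $\mu,\nu$. Two-player zero-sum games are the basic example. Each Gaussian measure on $C(S)$ determines a flow in which the players follow their own cost gradients, and in a monotone game the time averages of this flow converge to an equilibrium \cite{Hynd}. However, a time average is not the strategy that anyone is playing.

We ask how quickly the gap can decay along the flow itself, if the Gaussian measure is chosen well but without knowledge of the game. We will show that when $S$ has no isolated points and the costs are $1$-Lipschitz, the attainable rates $R(t)$ are exactly those with $tR(t)\to\infty$.

\subsection{Previous work}
Continuous time approximation of equilibria in monotone games goes back to Fl\aa m \cite{Flam}. Awi, Hynd and Mawi \cite{AHM} treated games in Hilbert spaces with the ergodic theorem of Baillon and Br\'ezis \cite{BB}. Hynd \cite{Hynd} introduced the Gaussian measure in order to reach dual Banach spaces. He also gave a $2\times 2$ zero-sum game whose flow runs around a circle, as evidence that only the Ces\`aro mean should be expected to converge. Recurrence is in fact typical of regularized learning in finite zero-sum games with an interior equilibrium \cite{MPP}.

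For the gradient flow of a convex function with a minimizer, Br\'ezis showed that the speed at time $t$ is $O(1/t)$ from every initial point \cite[Chapter III]{Brezis}. Rotations show that there is no such estimate for general monotone operators. In discrete time, the last iterates of the proximal point and extragradient methods have the sharp rate $k^{-1/2}$ \cite{COZ,GPDO,GY}, while their averages have rate $1/k$ in convex-concave problems.

Faster rates have been obtained by changing the dynamics. One can add an anchor \cite{CZ}, add inertia \cite{BCN}, play running averages \cite{CLWZ}, or move toward best responses \cite{HS}. For strategies that are measures, recent work concerns evolutionary dynamics \cite{ALSA}, mirror-prox methods \cite{BEVZ}, and monotone flows in Wasserstein space \cite{BDL}. Here we leave Hynd's equation as it is and choose only the Gaussian measure. We know of no earlier rate for the unaveraged solutions of this equation in merely monotone games.

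\subsection{A general setting}
Let $X$ be a separable real Banach space, and let $K$ be a nonempty, convex, weak* compact subset of the closed unit ball of $X^*$. As in \cite{Hynd}, a {\it game} consists of weak* continuous functions $F_1,\dots,F_N:K^N\to\R$, with $F_j$ convex in its $j$th variable. Its gap is defined by \eqref{gapdef}. Set
$$
\partial_jF_j(\mu)=\big\{x\in X: F_j(\nu,\mu_{-j})\ge F_j(\mu)+\langle \nu-\mu_j,x\rangle\text{ for all }\nu\in K\big\}.
$$
The game is {\it monotone} if
$$
\sum_{j=1}^N\langle\mu_j-\nu_j,x_j-y_j\rangle\ge0
\quad\text{whenever } x_j\in\partial_jF_j(\mu),\ y_j\in\partial_jF_j(\nu)\text{ for all }j.
$$
Adding the subgradient inequalities shows that \eqref{strongmon} implies this condition.

For compact $Z\subset X$, put $[\mu]_Z=\max_{x\in Z}|\langle\mu,x\rangle|$. We fix a nonempty, compact, convex, symmetric set $Y\subset X$ and call a game {\it $L$-Lipschitz} if
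$$
|F_j(\nu,\mu_{-j})-F_j(\mu)|\le L[\nu-\mu_j]_Y\qquad(\mu\in K^N,\ \nu\in K,\ j=1,\dots,N).
$$

Our hypothesis on $K$ says that a barely noticeable change of strategy can steer a suitable statistic anywhere in the closed Euclidean unit ball $\B^m\subset\R^m$. We call $K$ {\it flexible} if for every $m\in\N$, $\theta>0$ and compact $Z\subset X$, there is a map
$$
w(\mu)=\big(\langle\mu,x_1\rangle,\dots,\langle\mu,x_m\rangle\big),\qquad \|x_1\|,\dots,\|x_m\|\le1,
$$
with $w(K)\subset\B^m$ and the following property: for each $\mu\in K$ and $b\in\B^m$, some $\mu'\in K$ satisfies
\begin{equation}\label{flex}
[\mu'-\mu]_Z\le\theta\quad\text{and}\quad|w(\mu')-b|\le\theta .
\end{equation}

The main example is $X=C(S)$ and $K=\Pee(S)$, which is flexible when $S$ has no isolated points. In this case we take $Y$ to be the set of $1$-Lipschitz functions bounded by the diameter of $S$. Then $Y$ has dense span, and $[\mu-\nu]_Y$ is the Kantorovich--Rubinstein distance between $\mu,\nu\in\Pee(S)$. The game \eqref{model} is $L$-Lipschitz if each $f_j$ is $L$-Lipschitz in $s_j$. Behavior strategies in Bayesian games with an interval of types provide another flexible set; see Proposition \ref{examples}.

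\subsection{Approximation results}
All Gaussian measures in this paper are centered and nondegenerate. Given a Gaussian measure $\eta$ on $X$, let $H$ be the closure of $X^*$ in $L^2(X,\eta)$. We write $(\cdot,\cdot)$ and $\|\cdot\|_H$ for the inner product and norm of both $H$ and $H^N$. The map $\Jay:H\to X$ given by $\Jay\sigma=\int_Xx\,\sigma(x)\,d\eta(x)$ satisfies $\langle\mu,\Jay\sigma\rangle=(\mu,\sigma)$ for $\mu\in X^*$. Hynd's flow is
\begin{equation}\label{flow}
\begin{cases}
\Jay\dot\xi_j(t)+\partial_jF_j(\xi(t))\ni0\quad\text{for a.e. }t>0,\\
\xi_j(0)=\mu^0_j
\end{cases}
\end{equation}
for $j=1,\dots,N$. Its implicit Euler scheme with step $h>0$ is
\begin{equation}\label{scheme}
\Jay\Big(\frac{\mu^k_j-\mu_j^{k-1}}{h}\Big)+\partial_jF_j(\mu^k)\ni0\qquad(k\in\N,\ j=1,\dots,N).
\end{equation}
Throughout, $C$ denotes an absolute constant whose value may change from line to line.

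\begin{thm}\label{ThmOne}
Suppose $K$ is flexible and $\varphi:[0,\infty)\to[1,\infty)$ is nondecreasing and unbounded. There is a Gaussian measure $\eta$ on $X$, depending only on $K$, $Y$ and $\varphi$, such that the following hold for every $N$, every $L>0$, every monotone $L$-Lipschitz game, and every $\mu^0\in K^N$.

\noindent $(i)$ There is a unique continuous $\xi:[0,\infty)\to K^N$ which is locally Lipschitz in $H^N$ on $(0,\infty)$ and solves \eqref{flow}. It satisfies
$$
\|\dot\xi(t)\|_H\le CN^2\frac{\varphi(Lt)}{t}\ \text{ for a.e. }t>0,\qquad
\gap(\xi(t))\le CN^2\frac{\varphi(Lt)}{t}\ \text{ for all }t>0.
$$
$(ii)$ For every $h>0$ and $k\in\N$, the solution of \eqref{scheme} satisfies
$$
\frac{\|\mu^k-\mu^{k-1}\|_H}{h}+\gap(\mu^k)\le CN^2\frac{\varphi(Lkh)}{kh}.
$$
$(iii)$ Each of $\xi(t)$ and $\mu^k$ converges weak* to a Nash equilibrium.
\end{thm}

Thus Br\'ezis' estimate for convex gradient flows holds for all of these games, up to an arbitrarily slowly growing factor. That factor cannot be removed. Given a Gaussian measure $\eta$, let $R_\eta(t)$ be the supremum of $\gap(\xi(t))$ over all $1$-Lipschitz two-player zero-sum games and all solutions $\xi$ of \eqref{flow}.

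\begin{thm}\label{ThmTwo}
Suppose $K$ has at least two points and the span of $Y$ is dense in $X$. For every Gaussian measure $\eta$ on $X$,
$$
\lim_{t\to\infty}tR_\eta(t)=\infty .
$$
\end{thm}

\begin{cor}
Suppose $K$ is flexible, the span of $Y$ is dense in $X$, and $R:(0,\infty)\to(0,\infty)$. There is a Gaussian measure with $R_\eta(t)\le R(t)$ for all large $t$ if and only if $tR(t)\to\infty$.
\end{cor}
\begin{proof}
Necessity is Theorem \ref{ThmTwo}. For sufficiency, apply Theorem \ref{ThmOne} with
$\varphi(t)=\max\{1,\inf_{s>t}sR(s)\}^{1/2}$.
\end{proof}

\begin{rem}
For $K=\Pee(S)$, we are free to use any compatible metric on $S$. If $d\le1$ is one such metric, all of its H\"older functions are Lipschitz for $\sum_n2^{-n}d^{1/n}$. So when $S$ has no isolated points, a single Gaussian measure handles all monotone games \eqref{model} with H\"older costs. No Gaussian measure handles all continuous costs, by the example in Appendix \ref{ExampleSect}.
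\end{rem}

The idea of the proof is to build friction into the inner product. At each of a sequence of scales, we add a statistic which the inner product sees clearly and the costs hardly see at all. This forces the flow to dissipate whenever a player's path turns. We then bound the length of the path one scale at a time.

Two older ideas lie behind this. Orbits of a contraction whose fixed point set has nonempty interior have finite length \cite{Brezis,Moreau}, and dry friction and hysteresis damp oscillations \cite{AAC,Krejci}. In our setting $K$ is a compact subset of an infinite dimensional Hilbert space, so it has no interior, and each scale controls only finitely many directions. Note also that each step of \eqref{scheme} is itself an equilibrium problem. Our results concern the dynamics and make no claim about computational cost.

In section \ref{PrelimSect}, we collect the facts we need about the flow and construct the Gaussian measure. Section \ref{NplayerSect} contains the length estimate and the proof of Theorem \ref{ThmOne}. Section \ref{SymSect} treats symmetric and static mean field games. Appendix \ref{FiniteSect} gives an exponential rate for finite zero-sum games with duplicated actions, and Appendix \ref{ExampleSect} proves Theorem \ref{ThmTwo} by means of an explicit example.

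\section{Preliminaries}\label{PrelimSect}

\subsection{The flow and its generator}\label{GenSect}
Let $\eta$ be any Gaussian measure on $X$. The weak* topology on $K$ is compact and metrizable. The inclusion $K\to H$ is injective, and it is continuous by dominated convergence. So the weak* topology and the norm topology of $H$ agree on $K$.

Given a monotone game, define an operator $A$ on $H^N$ by
$$
\sigma\in A\mu\iff\mu\in K^N\text{ and }\Jay\sigma_j\in\partial_jF_j(\mu)\text{ for }j=1,\dots,N.
$$
Let $\Dee$ be its domain. The zeros of $A$ form the set $\Nash$ of Nash equilibria. Hynd proves with the Fan--Glicksberg theorem that $\Nash\ne\emptyset$ and that $A$ is maximally monotone \cite[Section 3]{Hynd}.

The scheme \eqref{scheme} reads $\mu^k=(I+hA)^{-1}\mu^{k-1}$. Testing its first step with $\mu^0_j$ gives
$$
\|\mu^1_j-\mu^0_j\|_H^2\le h\big(F_j(\mu^0_j,\mu^1_{-j})-F_j(\mu^1)\big)\le2h\max|F_j|,
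$$
so $\overline{\Dee}=K^N$. We will use the following standard properties of maximally monotone operators \cite[Chapters II--IV]{Brezis}.
\begin{itemize}
\item[(a)] The resolvent $(I+hA)^{-1}$ is defined on all of $H^N$, is nonexpansive, and fixes the zeros of $A$.
\item[(b)] If $\sigma^k\in A\mu^k$, $\mu^k\to\mu$ in norm, and $\sigma^k\to\sigma$ weakly, then $\sigma\in A\mu$.
\item[(c)] For $\mu^0\in\overline\Dee$, the limit $\xi(t)=\lim_{k\to\infty}(I+\frac tkA)^{-k}\mu^0$ exists and defines a continuous semigroup of nonexpansive maps.
\item[(d)] If $\sigma\in A\xi(t_0)$, then $\xi$ is $\|\sigma\|_H$-Lipschitz on $[t_0,\infty)$, and $\dot\xi+A\xi\ni0$ almost everywhere on this interval.
\end{itemize}

Subgradients of a Lipschitz cost need not belong to a multiple of $Y$, since they may include a vector normal to $K$. The next lemma removes this normal part.

\begin{lem}\label{sublem}
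Suppose $F:K\to\R$ is convex and weak* continuous, and $|F(\nu)-F(\nu')|\le L[\nu-\nu']_Y$ on $K$. Let $x\in X$ be a subgradient of $F$ at $\mu\in K$. Then $F$ has a subgradient $y\in LY$ at $\mu$ such that
$$
\langle\nu-\mu,y-x\rangle\ge0\quad\text{for all }\nu\in K.
$$
\end{lem}
\begin{proof}
For $y\in LY$ and $\nu,\nu'\in K$, set
$$
\Theta(y;\nu,\nu')=F(\nu)-F(\mu)+\langle\nu'-\nu,y\rangle-\langle\nu'-\mu,x\rangle.
$$
The Lipschitz condition gives
$$
\max_{y\in LY}\Theta(y;\nu,\nu')\ge F(\nu')-F(\mu)-\langle\nu'-\mu,x\rangle\ge0.
$$
The function $\Theta$ is affine and continuous in $y$, and it is convex and weak* continuous in $(\nu,\nu')$. Both variables range over compact convex sets. By the minimax theorem \cite{Sion}, there is $y\in LY$ with $\Theta(y;\nu,\nu')\ge0$ for all $\nu,\nu'$. The choice $\nu'=\mu$ shows that $y$ is a subgradient. The choice $\nu=\mu$ gives the stated inequality.
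\end{proof}

\subsection{Flexible strategy sets}
Let $\Delta_n$ denote the probability simplex in $\R^n$.

\begin{prop}\label{examples}
The following sets are flexible.

\noindent $(i)$ $K=\Pee(S)$, where $X=C(S)$ and $S$ is a compact metric space without isolated points.

\noindent $(ii)$ The set $K$ of measurable maps $[0,1]\to\Delta_n$, where $n\ge2$, $X=L^1([0,1];\R^n)$, and $\R^n$ carries the maximum norm.
\end{prop}
\begin{proof}
Fix $m$, $\theta$ and $Z$.

$(i)$ Since $Z$ is equicontinuous, there is $\rho\in(0,1)$ such that $|x(s)-x(s')|\le\theta$ for $x\in Z$ and $d(s,s')\le\rho$. Partition $S$ into finitely many Borel sets $S_a$, each contained in a ball $U_a$ of radius $\rho/2$. Let $\{b_c\}$ be a finite $\theta$-net in $\B^m$. Every ball in $S$ is infinite, so we can select points $t_{a,c}\in U_a$ which are all distinct.

By Tietze's theorem followed by projection onto $\B^m$, there is a continuous $x:S\to\B^m$ with $x(t_{a,c})=b_c$. Put $w(\mu)=\int_Sx\,d\mu$. Given $\mu$ and $b$, choose $c$ with $|b_c-b|\le\theta$. Then $\mu'=\sum_a\mu(S_a)\delta_{t_{a,c}}$ satisfies \eqref{flex}.

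$(ii)$ Since $Z$ is uniformly integrable, there is $\varepsilon\in(0,1)$ such that $[\mu'-\mu]_Z\le\theta$ whenever $\mu,\mu'\in K$ agree outside $[0,\varepsilon]$. Choose $u:[0,\varepsilon]\to\R^m$ whose law under normalized Lebesgue measure is that of $\sqrt{\pi/2}$ times a standard Gaussian vector. Set
$$
w(\mu)=\frac1\varepsilon\int_0^\varepsilon\big(\mu(\tau)_1-\mu(\tau)_2\big)u(\tau)\,d\tau.
$$
Each component of $w$ is given by an element of $X$ of norm one. Moreover,
$$
\max_{\mu\in K}v\cdot w(\mu)=\frac1\varepsilon\int_0^\varepsilon|v\cdot u(\tau)|\,d\tau=|v|\qquad(v\in\R^m).
$$
So the compact convex set $w(K)$ equals $\B^m$, and any value in $\B^m$ can be reached by changing $\mu$ on $[0,\varepsilon]$ alone.
\end{proof}

\subsection{The Gaussian measure}
We write $|\cdot|$ for the norm of $\ell^2$ and a dot for its inner product. Let $P_m$ be the projection onto the first $m$ coordinates, and identify its range with $\R^m$.

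\begin{prop}\label{measure}
Suppose $K$ is flexible and $\kappa_1\ge\kappa_2\ge\cdots>0$. There are a Gaussian measure $\eta$ on $X$, a linear map $\Phi:X^*\to\ell^2$, and maps $w_m:K\to\B^m$ with the following properties.

\noindent $(i)$ $(\mu,\nu)=\Phi\mu\cdot\Phi\nu$ for $\mu,\nu\in X^*$.

\noindent $(ii)$ $|\Phi\mu|\le1$ and $|(I-P_{m-1})\Phi\mu|\le3\cdot4^{-m}$ for $\mu\in K$ and $m\ge2$.

\noindent $(iii)$ For each $m\in\N$, $\mu\in K$ and $v\in\ell^2$, there is $\mu'\in K$ with $[\mu-\mu']_Y\le10^{-m}\kappa_m$ and
\begin{equation}\label{friction}
v\cdot\Phi(\mu-\mu')\ge5^{-m}\Big(|P_mv|+v\cdot w_m(\mu)-2^{-m-1}|v|\Big).
\end{equation}
\end{prop}
\begin{proof}
Choose a sequence $(\psi_i)$ in the closed unit ball of $X$, every tail of which is dense in that ball. Set $\Phi_0\mu=(4^{-i}\langle\mu,\psi_i\rangle)_{i\in\N}$. We define
$$
\Phi_n=\Phi_{n-1}+5^{-n}w_n
$$
inductively. The coordinates of $\Phi_{n-1}$ are given by elements of $X$ with summable norms. Hence $|\Phi_{n-1}\mu|=[\mu]_{Z_n}$ for a compact set $Z_n\subset X$. Apply flexibility in dimension $n$ to $Z_n\cup Y$, with $\theta$ small enough. We obtain $w_n$ such that for each $\mu\in K$ and $b\in\B^n$, some $\mu'\in K$ satisfies
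\begin{equation}\label{onestep}
|\Phi_{n-1}(\mu'-\mu)|\le\tfrac18 10^{-n},\qquad|w_n(\mu')-b|\le\tfrac18 2^{-n},\qquad[\mu'-\mu]_Y\le\tfrac12 10^{-n}\kappa_n.
\end{equation}

Let $x_{n,1},\dots,x_{n,n}\in X$ be the components of $w_n$, and put
$$
\phi_i=4^{-i}\psi_i+\sum_{n\ge i}5^{-n}x_{n,i},\qquad\Phi\mu=(\langle\mu,\phi_i\rangle)_{i\in\N}.
$$
Since $\sum_i\|\phi_i\|<\infty$, we may define $\eta$ as the law of $\sum_ig_i\phi_i$, where the $g_i$ are independent standard normal variables. Each $\mu\in X^*$ is then a centered normal variable with variance $|\Phi\mu|^2$. Also $\|4^i\phi_i-\psi_i\|\to0$, so the $\phi_i$ span a dense subspace of $X$. Thus $\eta$ is nondegenerate and $(i)$ holds.

On $K$ we have $\Phi=\Phi_0+\sum_n5^{-n}w_n$, with uniform convergence. The two quantities in $(ii)$ are therefore at most $\sum_{i\ge1}(4^{-i}+5^{-i})$ and $\sum_{i\ge m}(4^{-i}+5^{-i})$, respectively. This proves $(ii)$.

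For $(iii)$, start from $\nu_{m-1}=\mu$. For $n\ge m$, choose $b\in\B^n$ with $v\cdot b=-|P_nv|$, and obtain $\nu_n$ from $\nu_{n-1}$ by \eqref{onestep}. Then
$$
v\cdot\Phi_n\nu_n\le v\cdot\Phi_{n-1}\nu_{n-1}-5^{-n}|P_nv|+\tfrac14 10^{-n}|v|.
$$
Let $\mu'\in K$ be a weak* limit point of $(\nu_n)$. Summing the last inequality in \eqref{onestep} gives $[\mu-\mu']_Y\le10^{-m}\kappa_m$. As $\Phi$ is weak* continuous on $K$ and $\Phi_n\to\Phi$ uniformly there,
$$
v\cdot\Phi\mu'\le v\cdot\Phi_{m-1}\mu-\sum_{n\ge m}5^{-n}|P_nv|+\tfrac12 10^{-m}|v|.
$$
On the other hand, $w_n(\mu)\in\B^n$ implies
$$
v\cdot\Phi\mu\ge v\cdot\Phi_{m-1}\mu+5^{-m}v\cdot w_m(\mu)-\sum_{n>m}5^{-n}|P_nv|.
$$
Subtracting yields \eqref{friction}.
\end{proof}

\section{$N$-player games}\label{NplayerSect}
We will first estimate the implicit scheme, uniformly in the step size, and then pass to the flow.

\subsection{A length estimate}
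Assume that $\eta$, $\Phi$ and $(w_m)$ have properties $(i)$--$(iii)$ of Proposition \ref{measure} for some nonincreasing sequence $\kappa_m\ge0$.

\begin{prop}\label{core}
Let $a\ge0$. Suppose $\mu^k\in K^N$ for $k\ge0$ and $y^k_j\in aY$ for $k\ge1$, $j=1,\dots,N$. Assume that
\begin{equation}\label{VI}
\langle\nu-\mu^k_j,\Jay(\mu^k_j-\mu^{k-1}_j)+y^k_j\rangle\ge0\qquad(\nu\in K,\ k\ge1,\ j=1,\dots,N)
\end{equation}
and
\begin{equation}\label{seqmon}
\sum_{j=1}^N\langle\mu^i_j-\mu^k_j,y^i_j-y^k_j\rangle\ge0\qquad(i,k\ge1).
\end{equation}
Set $D=\sup_{i,k\ge0}\|\mu^i-\mu^k\|_H$. Then for all $k,p\in\N$,
$$
\|\mu^k-\mu^{k-1}\|_H\le\frac Ck\Big(5^pD^2+N^2(5/16)^p\Big)+8Na\kappa_p.
$$
\end{prop}
\begin{proof}
Fix $p$, and write
$$
Q=5^pD^2+N^2(5/16)^p,\qquad v^k_j=\Phi(\mu^k_j-\mu^{k-1}_j),\qquad V_k=\|\mu^k-\mu^{k-1}\|_H.
$$
Note that $V_k^2=\sum_j|v^k_j|^2$.

\medskip
\noindent{\bf 1. An upper bound for the dissipation.} For $i,k\ge1$, define
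$$
E(k,i)=\sum_{j=1}^N\langle\mu^i_j-\mu^k_j,\Jay(\mu^k_j-\mu^{k-1}_j)+y^k_j\rangle.
$$
Then $E(k,k)=0$, and $E(k,i)\ge0$ by \eqref{VI}. By \eqref{seqmon},
\begin{align*}
E(k,i)+E(i,k)&\le\big(\mu^i-\mu^k,(\mu^{i-1}-\mu^{k-1})-(\mu^i-\mu^k)\big)\\
&\le\tfrac12\|\mu^{i-1}-\mu^{k-1}\|_H^2-\tfrac12\|\mu^i-\mu^k\|_H^2.
\end{align*}
The choice $i=k+1$ shows that $V_k$ is nonincreasing. Taking $i=k+r$ and summing over $k$, we find
\begin{equation}\label{upper}
\sum_{k>M}\big(E(k,k+r)+E(k+r,k)\big)\le\tfrac12\|\mu^{M+r}-\mu^M\|_H^2\le\tfrac12\min\{D,rV_M\}^2
\end{equation}
for all $M,r\in\N$.

\medskip
\noindent{\bf 2. A lower bound for the dissipation.} Fix $m\ge p$. Let $\mu'$ be given by Proposition \ref{measure}$(iii)$ with $\mu=\mu^i_j$ and $v=v^k_j$. Using \eqref{VI} with $\nu=\mu'$, we see that the $j$th term of $E(k,i)$ is at least
\begin{multline*}
\langle\mu^i_j-\mu',\Jay(\mu^k_j-\mu^{k-1}_j)+y^k_j\rangle\\
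\ge5^{-m}\Big(|P_mv^k_j|+v^k_j\cdot w_m(\mu^i_j)-2^{-m-1}|v^k_j|\Big)-a10^{-m}\kappa_p.
\end{multline*}
Consequently,
\begin{equation}\label{lower}
\sum_j|P_mv^k_j|\le-\sum_jv^k_j\cdot w_m(\mu^i_j)+5^mE(k,i)+2^{-m}\Big(\frac12\sum_j|v^k_j|+Na\kappa_p\Big).
\end{equation}

Now fix $M\in\N$, and consider the lengths
$$
\Lambda_m=\sum_{k=M+1}^{2M}\sum_{j=1}^N|P_mv^k_j|,\qquad\Lambda=\sum_{k=M+1}^{2M}\sum_{j=1}^N|v^k_j|=\lim_{m\to\infty}\Lambda_m.
$$
Set $e=\frac12\Lambda+NMa\kappa_p$. Partition $\{M+1,\dots,2M\}$ into blocks $I$ of consecutive integers. In \eqref{lower}, average over $i\in I$, sum over $k\in I$, and then sum over the blocks. An average of values of $w_m$ has norm at most one, so
\begin{equation}\label{blocks}
\Lambda_m\le\sum_I\sum_j\Big|\sum_{k\in I}v^k_j\Big|+5^m\sum_I\frac1{|I|}\sum_{i,k\in I}E(k,i)+2^{-m}e.
\end{equation}
That is, a projection of the path is not much longer than an inscribed polygon, unless the dissipation is large. We may use a different partition for each $m$.

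\medskip
\noindent{\bf 3. The first scale.} For $m=p$, use a single block. The first term on the right of \eqref{blocks} is at most $\sqrt ND$. By \eqref{upper}, the second is at most $\frac125^pD^2$. Since $\sqrt ND\le\frac125^pD^2+\frac12N5^{-p}$,
\begin{equation}\label{first}
\Lambda_p\le5^pD^2+N5^{-p}+2^{-p}e.
\end{equation}

\medskip
\noindent{\bf 4. The finer scales.} We claim that
\begin{equation}\label{length}
\Lambda\le\tfrac14MV_M+CQ+2NMa\kappa_p.
\end{equation}
If $V_M=0$, then $\Lambda=0$. So assume $V_M>0$. For $m>p$, set
$$
\lambda_m=144N4^{-p}3^{p-m},\qquad n=\lceil\lambda_m/V_M\rceil.
$$
Use blocks of length $n$, except that the last one may be shorter. There are at most $1+MV_M/\lambda_m$ of them.

The vector $\sum_{k\in I}v^k_j$ is a difference of two points of $\Phi(K)$. So Proposition \ref{measure}$(ii)$ gives
$$
\Big|\sum_{k\in I}v^k_j\Big|\le\sum_{k\in I}|P_{m-1}v^k_j|+6\cdot4^{-m}.
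$$
A block containing two indices at distance $r$ has more than $r$ elements. So \eqref{upper} gives
$$
\sum_I\frac1{|I|}\sum_{i,k\in I}E(k,i)\le\sum_{r=1}^{n-1}\frac1r\cdot\frac{r^2V_M^2}{2}\le\frac{(n-1)^2V_M^2}{2}\le\frac{\lambda_m^2}{2}.
$$
Substituting both estimates into \eqref{blocks},
\begin{equation}\label{recursion}
\Lambda_m\le\Lambda_{m-1}+6N4^{-m}\Big(1+\frac{MV_M}{\lambda_m}\Big)+\frac125^m\lambda_m^2+2^{-m}e.
\end{equation}

The coefficient of $\Lambda_{m-1}$ is exactly one, so these inequalities can be summed. We have $\sum_{m>p}6N4^{-m}=2N4^{-p}$, as well as
$$
\sum_{m>p}\frac{6N4^{-m}}{\lambda_m}=\frac1{24}\sum_{r\ge1}\Big(\frac34\Big)^r=\frac18,\qquad
\sum_{m>p}5^m\lambda_m^2=144^2N^2\Big(\frac5{16}\Big)^p\sum_{r\ge1}\Big(\frac59\Big)^r.
$$
Also $5^{-p}\le4^{-p}\le(5/16)^p$ and $\sum_{m\ge p}2^{-m}\le1$. Adding \eqref{first} and \eqref{recursion} for all $m>p$ therefore yields
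$$
\Lambda\le\tfrac18MV_M+CQ+\tfrac12\Lambda+NMa\kappa_p.
$$
As $\Lambda$ is finite, \eqref{length} follows.

\medskip
\noindent{\bf 5. Doubling the time.} Put $\alpha(M)=MV_M$. Since $V_k$ is nonincreasing, $\Lambda\ge MV_{2M}$. Now fix $k\in\N$. Whenever $2M\le k$, inequality \eqref{length} gives
$$
\alpha(2M)\le\tfrac12\alpha(M)+\beta,\qquad\beta=C_0Q+2Nka\kappa_p,
$$
where $C_0\ge1$ is an absolute constant. In addition,
$$
\alpha(1)\le D\le\tfrac12(5^pD^2+5^{-p})\le\beta.
$$
By induction, $\alpha(M)\le2\beta$ for every power of two $M\le k$. For the largest such $M$, we have $kV_k\le2MV_M\le4\beta$. This is the desired estimate.
\end{proof}

\subsection{Rate of convergence of the flow}
\begin{proof}[Proof of Theorem \ref{ThmOne}]
Choose $0<T_1<T_2<\cdots$ tending to infinity with $\varphi(T_p)\ge5^p$. Let $\eta$ be the measure of Proposition \ref{measure} with $\kappa_p=1/T_p$.

Let $(\mu^k)$ solve \eqref{scheme}, so that $\sigma^k=(\mu^{k-1}-\mu^k)/h$ belongs to $A\mu^k$. Apply Lemma \ref{sublem} to $F_j(\cdot,\mu^k_{-j})$ and its subgradient $\Jay\sigma^k_j$ at $\mu^k_j$. Let $y^k_j$ be $h$ times the resulting subgradient. Then $y^k_j\in hLY$ and \eqref{VI} holds. Condition \eqref{seqmon} follows from the monotonicity of the game.

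Write $d_0=\dist(\mu^0,\Nash)$ for the distance in $H^N$. Property (a) gives $D\le2d_0$. Proposition \ref{core} with $a=hL$ now shows that, for $t=kh$ and any $p\in\N$, the vector $\sigma=\sigma^k$ satisfies
\begin{equation}\label{sigmabound}
\|\sigma\|_H\le\frac Ct\Big(5^pd_0^2+N^2(5/16)^p\Big)+8NL\kappa_p.
\end{equation}

Next fix $t>0$ and $p$, take $h=t/k$, and send $k\to\infty$. By (c), $\mu^k\to\xi(t)$. By (b), any weak limit point of the bounded sequence $\sigma^k$ belongs to $A\xi(t)$. So \eqref{sigmabound} also holds for some $\sigma\in A\xi(t)$. By (d), $\xi$ is locally Lipschitz on $(0,\infty)$ and solves \eqref{flow}, and $\|\dot\xi(t)\|_H\le\|\sigma\|_H$ if $\xi$ is differentiable at $t$. The monotonicity of $A$ makes the distance between two solutions nonincreasing, which gives uniqueness.

Now let $p$ be the least index with $T_p\ge Lt$. Then $L\kappa_p\le1/t$. Moreover, $5^p\le5\varphi(Lt)$; this is clear for $p=1$ and follows from $T_{p-1}<Lt$ otherwise. Since $d_0\le2\sqrt N$, the right side of \eqref{sigmabound} is at most $CN^2\varphi(Lt)/t$. Finally, whenever $\sigma\in A\mu$,
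\begin{equation}\label{gapbound}
\gap(\mu)\le\max_j\max_{\nu\in K}\,(\mu_j-\nu,\sigma_j)\le2\|\sigma\|_H.
\end{equation}
This proves $(i)$ and $(ii)$.

For $(iii)$, send $t\to\infty$ and then $p\to\infty$ in \eqref{sigmabound}. By \eqref{gapbound}, the gap tends to zero along the flow and along the scheme. The gap is continuous on the compact set $K^N$, so each of these paths has a limit point in $\Nash$. The distance to that point is nonincreasing by (a) and (c). Hence the whole path converges to it in $H^N$, and thus weak*.
\end{proof}

\section{Symmetric and mean field games}\label{SymSect}
Hynd treats symmetric equilibria and static mean field equilibria together by means of a weak* continuous function $G:K\times K\to\R$ which is convex in its second variable \cite[Section 4]{Hynd}. Here $G(\mu,\nu)$ is the cost of using $\nu$ when everyone else uses $\mu$. Define
\begin{align*}
\partial G(\mu)&=\big\{x\in X:G(\mu,\nu)\ge G(\mu,\mu)+\langle\nu-\mu,x\rangle\text{ for all }\nu\in K\big\},\\
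\gap_G(\mu)&=G(\mu,\mu)-\min_{\nu\in K}G(\mu,\nu).
\end{align*}
An {\it equilibrium} is a zero of $\gap_G$. We call $G$ {\it monotone} if $\langle\mu-\nu,x-y\rangle\ge0$ for $x\in\partial G(\mu)$ and $y\in\partial G(\nu)$. We call it {\it $L$-Lipschitz} if $|G(\mu,\nu)-G(\mu,\nu')|\le L[\nu-\nu']_Y$ for all $\mu,\nu,\nu'\in K$.

\begin{thm}\label{ThmThree}
Let $K$, $\varphi$ and $\eta$ be as in Theorem \ref{ThmOne} and its proof. Suppose $G$ is monotone and $L$-Lipschitz, and $\mu^0\in K$. There is a unique continuous $\zeta:[0,\infty)\to K$, locally Lipschitz in $H$ on $(0,\infty)$, such that
$$
\begin{cases}
\Jay\dot\zeta(t)+\partial G(\zeta(t))\ni0\quad\text{for a.e. }t>0,\\
\zeta(0)=\mu^0.
\end{cases}
$$
This path converges weak* to an equilibrium, and
$$
\gap_G(\zeta(t))\le C\frac{\varphi(Lt)}{t}\quad\text{for all }t>0.
$$
\end{thm}
\begin{proof}
Define $A$ on $H$ by declaring $\sigma\in A\mu$ when $\mu\in K$ and $\Jay\sigma\in\partial G(\mu)$. This operator is maximally monotone and has a zero \cite[Section 4]{Hynd}. Let $\mu^k=(I+hA)^{-k}\mu^0$. As in section \ref{GenSect}, $\|\mu^1-\mu^0\|_H^2\le2h\max|G|$, so the domain of $A$ is dense in $K$.

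Lemma \ref{sublem}, applied to $G(\mu^k,\cdot)$ at $\mu^k$, provides $y^k\in hLY\cap h\,\partial G(\mu^k)$ satisfying \eqref{VI} with $N=1$. The monotonicity of $G$ gives \eqref{seqmon}. Proposition \ref{core} then yields \eqref{sigmabound} with $N=1$. Since \eqref{gapbound} holds for $\gap_G$, the rest of the proof of Theorem \ref{ThmOne} applies without change.
\end{proof}

\begin{ex}
Let $S$ be a compact metric space without isolated points. Suppose $f:S\times\Pee(S)\to\R$ is continuous, is $L$-Lipschitz in its first variable, and satisfies the Lasry--Lions condition
$$
\int_S\big(f(s,\mu)-f(s,\nu)\big)\,d(\mu-\nu)(s)\ge0\qquad(\mu,\nu\in\Pee(S)).
$$
Then $G(\mu,\nu)=\int_Sf(s,\mu)\,d\nu(s)$ is monotone and $L$-Lipschitz. By Theorem \ref{ThmThree}, $\zeta(t)$ converges to a mean field equilibrium and
$$
\int_Sf(s,\zeta(t))\,d\zeta(t)(s)-\min_{s\in S}f(s,\zeta(t))\le C\frac{\varphi(Lt)}{t}.
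$$
Neither strict monotonicity nor a quantitative modulus of continuity in $\mu$ is needed.
\end{ex}

\appendix

\section{Finite action sets}\label{FiniteSect}
Consider a game in which each player has the actions $1,\dots,n$. We replace each action by an interval of copies, setting
$$
S=\{1,\dots,n\}\times[0,1]
$$
and letting the costs $f_j$ ignore the second coordinates. Write $\pi\mu\in\Delta_n$ for the first marginal of $\mu\in\Pee(S)$. The gap of a profile in the new game equals the gap of its marginals in the original game. In particular, the two games have the same equilibrium marginals.

\begin{thm}
There is a Gaussian measure on $C(S)$ for which the following hold from every initial condition.

\noindent $(i)$ If the finite $N$-player game satisfies \eqref{strongmon}, then $\gap(\xi(t))\le CN^2/t$ for $t>0$.

\noindent $(ii)$ If it is a two-player zero-sum game, there are $c_1,c_2>0$, depending only on the game, such that $\gap(\xi(t))\le c_1e^{-c_2t}$ for $t\ge1$.
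\end{thm}
\begin{proof}
In this proof, let $Y$ consist of the functions of the first coordinate which are bounded by one. The games in question are monotone, and they are $L$-Lipschitz with $L=\max_j\max|f_j|$.

Give $S$ a metric in which distinct intervals are at least one unit apart. The measure $\mu'$ in the proof of Proposition \ref{examples}$(i)$ then has $\pi\mu'=\pi\mu$. So we can arrange $[\mu'-\mu]_Y=0$ in \eqref{onestep}, and Proposition \ref{measure} holds with every $\kappa_m=0$. The proof of Theorem \ref{ThmOne} gives \eqref{sigmabound} without its last term. Taking $p=1$ and using \eqref{gapbound} proves $(i)$.

\medskip
\noindent{\bf An error bound.} For $(ii)$, let $U$ be the first player's cost matrix and $u$ the value of the game. The two sets of optimal strategies are the polytopes
$$
\{x\in\Delta_n:\max_b(x^TU)_b\le u\}\quad\text{and}\quad\{y\in\Delta_n:\min_a(Uy)_a\ge u\}.
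$$
For any $x,y\in\Delta_n$, the numbers $\max_b(x^TU)_b-u$ and $u-\min_a(Uy)_a$ are nonnegative, and their sum is at most twice the gap. By Hoffman's error bound for linear inequalities \cite{Hoffman}, the distances of $x$ and $y$ from these polytopes are at most a constant times the gap.

Any $\mu\in\Pee(S)$ can be changed into a probability measure with a prescribed marginal $x'$ by adding a signed measure of total variation $|\pi\mu-x'|_1$. Since $|\Phi\delta_s|\le1$ for all $s$, total variation dominates the norm of $H$. Therefore
\begin{equation}\label{errorbound}
\dist(\mu,\Nash)\le c\gap(\mu)\qquad(\mu\in\Pee(S)^2),
\end{equation}
where $c>0$ depends only on the game.

\medskip
\noindent{\bf Contraction of the distance.} Suppose $d_0=\dist(\mu^0,\Nash)>0$. As $d_0<3$, there is $p\in\N$ with $5^{-p}\le d_0\le25\cdot5^{-p}$. Fix $T>0$ and $M\in\N$, and run \eqref{scheme} with $h=T/M$. We use the notation from the proof of Proposition \ref{core}. Since $D\le2d_0$, that proposition gives
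$$
\Lambda\le\sqrt2MV_M\le C(5/16)^p.
$$
As $5/32<1/5$, inequality \eqref{first} then gives $\Lambda_p\le C5^{-p}$.

The first inequality in \eqref{gapbound} and Proposition \ref{measure}$(ii)$ imply
$$
h\gap(\mu^k)\le2\sum_j\big(|P_pv^k_j|+4^{-p}|v^k_j|\big).
$$
Sum over $M<k\le2M$, apply \eqref{errorbound}, and recall that $\dist(\mu^k,\Nash)$ is nonincreasing. We obtain
$$
T\dist(\mu^{2M},\Nash)\le2c\big(\Lambda_p+4^{-p}\Lambda\big)\le Cc\,d_0.
$$
Letting $M\to\infty$ gives $\dist(\xi(2T),\Nash)\le Cc\,d_0/T$. If $T$ is a large enough absolute multiple of $c$, the distance to $\Nash$ is thus at least halved on every time interval of length $2T$. So it decays exponentially.

Finally, \eqref{sigmabound} and \eqref{gapbound} with the same $p$ give $\gap(\xi(1))\le C(5/16)^p\le Cd_0^{1/2}$. By the semigroup property, $\gap(\xi(t+1))\le C\dist(\xi(t),\Nash)^{1/2}$ for all $t\ge0$. This proves $(ii)$.
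\end{proof}

\section{An explicit example}\label{ExampleSect}
We adapt the circular solution in \cite[Appendix B]{Hynd} to an arbitrary Gaussian measure $\eta$, and then use it to prove Theorem \ref{ThmTwo}.

\medskip
\noindent{\bf A circular solution.} Write two distinct points of $K$ as $\bar\mu\pm\sigma$. Set $q=\|\sigma\|_H^2>0$ and $x_0=\Jay\sigma/q$, so that $\langle\sigma,x_0\rangle=1$. For $x\in X$, consider the zero-sum game $F_1=-F_2=F^x$, where
$$
F^x(\mu_1,\mu_2)=q\langle\mu_1-\bar\mu,x\rangle\langle\mu_2-\bar\mu,x\rangle.
$$
When $x=x_0$, the path
\begin{equation}\label{circle}
\xi(t)=(\bar\mu+\sigma\cos t,\ \bar\mu+\sigma\sin t)
\end{equation}
solves \eqref{flow}. Indeed, the two players' cost gradients at $\xi(t)$ are $(\sin t)\Jay\sigma$ and $-(\cos t)\Jay\sigma$.

By deviating to one of $\bar\mu\pm\sigma$, the players can save $q(|\sin t|+\sin t\cos t)$ and $q(|\cos t|-\sin t\cos t)$, respectively. The sum of these amounts is at least $q$. Hence
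\begin{equation}\label{circlegap}
\gap(\xi(t))\ge q/2\quad\text{for all }t\ge0.
\end{equation}
So for every Gaussian measure there is a game with continuous costs in which the flow fails to converge. If $x_0$ lies in the span of $Y$, this game is even Lipschitz. In this sense the covariance in Theorem \ref{ThmOne} has to be rougher than the costs.

\begin{proof}[Proof of Theorem \ref{ThmTwo}]
Fix $T>0$ and $\varepsilon>0$. Since the span of $Y$ is dense, it contains some $x$ with $|F^x-F^{x_0}|\le\varepsilon$ on $K^2$. Let $\chi$ solve \eqref{flow} for the game $F^x$, starting at a point of its domain $\Dee$ with $\|\chi(0)-\xi(0)\|_H\le\varepsilon$.

Adding the subgradient inequalities of the two players gives
$$
(\dot\xi,\xi-\nu)\le F^{x_0}(\nu_1,\xi_2)-F^{x_0}(\xi_1,\nu_2)\qquad(\nu\in K^2).
$$
The same inequality holds almost everywhere for $\chi$ and $F^x$. Testing each inequality with the other path and adding, we find $\frac{d}{dt}\frac12\|\xi-\chi\|_H^2\le2\varepsilon$. Thus
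$$
\|\xi(T)-\chi(T)\|_H^2\le\varepsilon^2+4\varepsilon T.
$$
The gap functions of the two games differ by at most $2\varepsilon$, and the gap of $F^{x_0}$ is continuous on $K^2$. In view of \eqref{circlegap}, we can fix $\varepsilon$ so small that $\chi(T)$ has gap at least $q/4$ in the game $F^x$.

As $Y$ is convex and symmetric, $x$ belongs to a multiple of $Y$. So $F^x$ is $L$-Lipschitz for some $L>0$. For every $t\ge LT$, the game $(T/t)F^x$ is $1$-Lipschitz, and $s\mapsto\chi(Ts/t)$ solves its flow. The gap of this solution at time $t$ is at least $qT/(4t)$. Therefore
$$
\liminf_{t\to\infty}tR_\eta(t)\ge qT/4.
$$
Since $T$ was arbitrary, the theorem follows.
\end{proof}

\noindent{\bf Isolated actions.} The example also shows that Theorem \ref{ThmOne} needs some hypothesis on $K$. Suppose $K=\Pee(S)$ and $S$ has two isolated points $a$ and $b$. Take $\bar\mu+\sigma=\delta_a$ and $\bar\mu-\sigma=\delta_b$. The function $g=x_0-\langle\bar\mu,x_0\rangle$ satisfies $g(a)=1$ and $g(b)=-1$. Put
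$$
\tilde g=1_{\{a\}}-1_{\{b\}},\qquad\Pi=q\|g\|_\infty1_{S\setminus\{a,b\}},
$$
and consider the Lipschitz zero-sum game
$$
f_1(s_1,s_2)=-f_2(s_1,s_2)=q\tilde g(s_1)\tilde g(s_2)+\Pi(s_1)-\Pi(s_2).
$$

Along \eqref{circle}, the sum of $\Jay\dot\xi_j$ and player $j$'s cost gradient equals, up to an additive constant,
$$
q(\tilde g-g)\sin t+\Pi\quad(j=1),\qquad q(g-\tilde g)\cos t+\Pi\quad(j=2).
$$
Both functions are nonnegative and vanish on $\{a,b\}$, which carries $\xi_j(t)$. So \eqref{circle} solves \eqref{flow} for this game as well, and \eqref{circlegap} still holds. Thus when $S$ has two isolated points, no Gaussian measure makes the flow converge in all Lipschitz zero-sum games.

\end{document}
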